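\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\enc}{\mathsf{c}}

\begin{document}

\title{Order-Optimal Compression of Sparse Sequences\\ with Adaptive Local Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniformly random binary sequence of length $n$ and weight $r\le n/2$ is to be compressed without error, so that a decoder which knows the codeword length can recover any source bit from $d$ adaptive probes. We determine the smallest expected blocklength up to absolute constant factors, for all $r$, $d$ and $n$. The bounds of Pananjady and Courtade for this problem differ by a factor of order $r^{1/d}$ or more. We show that their lower bound is tight whenever $d\neq2$, and also when $d=2$ and $r\le\log n$. In the remaining case we prove a new converse and give matching codes: the answer is of order $\min\{n^{1/2}r^{3/4}(\log n)^{-1/4},\,n^{2/3}r^{1/3}\}$. All codes are obtained by random coding.
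\end{abstract}

\section{Introduction}

A lossless source code is usually judged by its length alone. For stored data there is a second cost, namely the number of encoded bits that must be read to learn one source bit. Sparse data make the conflict between the two costs especially sharp. The list of variants in a genome, or the adjacency matrix of a large network, can be shortened enormously, yet a typical user wants to look up only one site or one edge.

Pananjady and Courtade \cite{PC} (see also \cite{PCj}) formulated this tradeoff for variable-length codes. The source is uniform over the sequences of length $n$ and weight $r$. The decoder is told the length of the codeword and may probe $d$ of its bits. Write $L(r,d,n)$ for the least expected blocklength when the probes may be adaptive, and put
\begin{equation}
\beta_d=\binom nr^{1/(rd+1)},\qquad \Lambda_d=(rd+1)(\beta_d-1).
\end{equation}
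Theorems 1 and 2 of \cite{PC} state that
\begin{equation}\label{eq:PC}
\frac{\Lambda_d}{4e}-1\;\le\;L(r,d,n)\;\le\;30\,(rd+1)\,\beta_d\,(r+1)^{\frac{r+1}{rd+1}},
\end{equation}
where the upper bound is attained non-adaptively. The last factor is at least $r^{1/d}$, so the two sides can have the same order only if $d=\Omega(\log r)$. With a fixed number of probes and polynomially large $r$, even the exponent of $n$ is left undetermined.

The fixed-length, worst-case version of the question is the static membership problem in the bit-probe model. The counting argument behind \eqref{eq:PC} originates there, with Buhrman et al.\ \cite{BMRV}, and every membership scheme gives an upper bound on $L$. Pagh \cite{Pagh} achieves length $O(\log\binom nr)$ with $O(\log(n/r))$ probes. For few probes, Garg and Radhakrishnan \cite{GR,GR2}, building on Alon and Feige \cite{AF}, achieve $O(\sqrt{nr\log(2n/r)})$ when $d=3$, and $O(r(n/r)^{2/(d+1)}\log n)$ for fixed odd $d\ge 3$ and $r\le n^{1-\Omega(1)}$. Baig et al.\ \cite{Baig} recently removed a logarithmic factor from the non-adaptive bound of \cite{GR2}. For fixed $d$, the exponents of $n/r$ in these results exceed the value $1/d$ suggested by \eqref{eq:PC}. Two probes give no asymptotic saving in that model once $r\ge\log n$ \cite{GR}. Likewise, Makhdoumi et al.\ \cite{MHMP} showed that two non-adaptive probes cannot compress a Bernoulli source with fixed length and vanishing block error.

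\subsection*{Our Contributions}

We find the order of $L(r,d,n)$ for all $d\ge1$ and $1\le r\le n/2$. For $d\ge3$ we remove the last factor in \eqref{eq:PC}, and we deduce that $L=\Theta(\Lambda_d)$ for every $d\ne2$. For $d=2$ both sides of \eqref{eq:PC} can be off by a power of $n$, and we replace them by matching bounds.

The main construction lets a single probe do two jobs. A sparse table may be written either as it is or complemented. A probe into it eliminates most candidates in both cases, and the encoder's choice also selects the tables that are read next. We show that these choices suffice to remove every false positive, by two-coloring a sparse random graph.

Several ingredients are borrowed. From \cite{PC} we take the use of the codeword length to select a random codebook and a random subset of the coordinates. Letting the first probe choose between two tables is standard \cite{RRR,GR}. The schemes of Lewenstein et al.\ \cite{LMNR} for $r=2$, whose exponent is $1/(d-2^{2-d})$, already show that such a choice need not cost a whole probe. A Bloom filter \cite{Bloom} is combined with an adaptive stage in \cite{GR,GR2}, and solving hashing constraints on an acyclic random graph is familiar from \cite{CHM}. Our converse follows chains of implications, as in the 2-SAT view of two-probe schemes in \cite{GR}. It pursues two alternative hypotheses in parallel, as does the 2-SAT algorithm of Even, Itai and Shamir \cite{EIS}.

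\section{Notation and Problem Setting}

We write $[k]=\{1,\dots,k\}$, and $\log$ has base 2. All constants hidden by $O$, $\Omega$ and $\Theta$ in our results are absolute. We assume $1\le r\le n/2$, set $N=n/r$, and identify a source sequence with its support $S\subseteq[n]$. We often use
\begin{equation}\label{eq:beta}
N^r\le\binom nr=\beta_d^{\,rd+1}\le(eN)^r .
\end{equation}

\begin{definition}
A \emph{$d$-probe decoder of length $k\ge1$} is a family of binary decision trees of depth at most $d$ on $\{0,1\}^k$, one for each $j\in[n]$. A word $y\in\{0,1\}^k$ \emph{represents} the set of those $j$ whose tree outputs 1 on $y$. The decoder represents $S$ if some word does.

An \emph{$(r,d,n)$ code} consists of a $d$-probe decoder for each length and, for each $r$-subset $S$ of $[n]$, a nonempty word $\enc(S)$ that represents $S$ under the decoder of its length. The least expected length of $\enc(S)$ over such codes, with $S$ uniform, is $L(r,d,n)$.
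\end{definition}

This is the adaptive model of \cite{PC}. Clearly $L$ is non-increasing in $d$, and the identity code gives $L\le n$. Since $L\ge1$, the left side of \eqref{eq:PC} implies
\begin{equation}\label{eq:lower}
L(r,d,n)\ge\Lambda_d/(8e).
\end{equation}
Apart from textbook facts, this is the only earlier result that our proofs use.

\section{Main Results}

\subsection{Bounds on expected blocklength}

\begin{theorem}\label{thm:ach}
For all $d\ge3$ and $1\le r\le n/2$,
\begin{equation}
L(r,d,n)\le15\,(rd+1)\binom nr^{1/(rd+1)} .
\end{equation}
\end{theorem}

When $d$ is very large it is better to leave some probes unused. Doing so, and treating $d=1$ directly, gives a two-sided estimate.

\begin{theorem}\label{thm:tight}
For all $d\ne2$ and $1\le r\le n/2$,
\begin{equation}
\frac{\Lambda_d}{8e}\le L(r,d,n)\le44\,\Lambda_d .
\end{equation}
\end{theorem}

If $r\ge\log n$, then \eqref{eq:beta} gives $\beta_d=\Theta(N^{1/d})$. If $d\le\log N$, it gives $\beta_d\ge\sqrt2$. The formula therefore simplifies in this range.

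\begin{corollary}\label{cor:simple}
If $r\ge\log n$ and $3\le d\le\log(n/r)$, then $L(r,d,n)=\Theta\big(rd\,(n/r)^{1/d}\big)$.
\end{corollary}

For example, let $d=3$ and $r=\lfloor\sqrt n\rfloor$. The upper bound in \eqref{eq:PC} has order $n^{5/6}$, and that of \cite{GR} has order $n^{3/4}\sqrt{\log n}$. The true order is $n^{2/3}$.

\subsection{The exceptional case of two probes}

\begin{theorem}\label{thm:two}
Let $1\le r\le n/2$. If $r\le\log n$, then $L(r,2,n)=\Theta(\Lambda_2)$. If $r>\log n$, then $L(r,2,n)=\Theta(\Phi)$, where
\begin{equation}
\Phi=\min\left\{\frac{n^{1/2}\,r^{3/4}}{(\log n)^{1/4}},\;n^{2/3}r^{1/3}\right\}.
\end{equation}
\end{theorem}

For $r>\log n$, the two sides of \eqref{eq:PC} have orders $\sqrt{nr}$ and $r\sqrt n$. At $r=\lfloor\sqrt n\rfloor$ these are $n^{3/4}$ and $n$, while the true order is $n^{5/6}$. The two terms of $\Phi$ come from different codes, and they cross at $r=n^{2/5}(\log n)^{3/5}$.

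As a second example, fix a density $0<p\le1/2$, take $r=\lfloor pn\rfloor$, and let $n\to\infty$. The optimal rate $L/n$ is then $\Theta(p^{1/3})$ with two probes. It is $\Theta(d\,p^{1-1/d})$ with $3\le d\le\log(1/p)$ probes.

\section{Proofs of Main Results}\label{sec:proofs}

Our codes use the following form of the random coding argument of \cite{PC}.

\begin{lemma}\label{lem:seed}
Suppose that a random $d$-probe decoder of length $k$ represents each fixed $r$-set with probability at least $\theta>0$. Then $L(r,d,n)\le k-1+1/\theta$.
\end{lemma}
\begin{IEEEproof}
Assign independent copies of the decoder to the lengths $k,k+1,\dots$, each reading only the first $k$ bits. Encode $S$ at the first length whose decoder represents it. For each $S$ this length has mean at most $k-1+1/\theta$. Hence some outcome achieves this bound on average over $S$.
\end{IEEEproof}

We also record some moments. If $s$ is binomial with parameters $(r,1/r)$, then its factorial moments are at most 1. If in addition $t$ is any binomial variable with mean at most $\mu$, we have
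\begin{equation}\label{eq:mom}
\EE s^2\le2,\qquad\EE s^3\le5,\qquad\EE s^4\le15,\qquad\EE t^2\le\mu+\mu^2 .
\end{equation}

\subsection{Three or more probes}

We begin with a three-probe decoder that separates an $r$-set $S$ from a disjoint set $T$.

\textbf{Codebook construction:} Fix an integer $w\ge8$. Give each $j\in[n]$ a \emph{group} $g(j)\in[r]$ and labels $a(j),b(j)\in[w]$ and $f(j)\in[rw]$, all uniform and independent. The codeword consists of five tables of $rw$ bits. The tables $A,B_0,B_1$ are indexed by $[r]\times[w]$, and $F_0,F_1$ are indexed by $[rw]$.

\textbf{Decoding procedure:} On query $j$, read $\sigma=A[g(j),a(j)]$ and output
\[
B_\sigma[g(j),b(j)]\wedge F_\sigma[f(j)] .
\]

\textbf{Encoding procedure:} Let $S_g$ be the part of $S$ in group $g$. The encoder chooses a coloring $\chi:[r]\to\{0,1\}$ and fills the tables as follows:
\begin{align}
A[g,z]=\chi(g)&\iff z\in a(S_g),\label{eq:A}\\
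B_\sigma[g,z]=1&\iff\sigma=\chi(g)\text{ and }z\in b(S_g),\label{eq:B}\\
F_\sigma[z]=1&\iff z=f(i)\text{ for some }i\in S\text{ with }\chi(g(i))=\sigma .
\end{align}
Every element of $S$ is accepted, whatever the coloring.

\begin{lemma}\label{lem:core}
Let $S,T\subseteq[n]$ be disjoint, with $|S|=r$ and $|T|\le rw^3/64$. With probability at least $1/2$, some coloring $\chi$ makes the decoder reject every element of $T$.
\end{lemma}
\begin{IEEEproof}
Define
\[
T_g=\{j\in T:\ g(j)=g,\ a(j)\in a(S_g),\ b(j)\in b(S_g)\}.
\]
Suppose that $j\in T$ lies in group $g$ and is accepted. By \eqref{eq:B}, its first probe returned $\chi(g)$, and $b(j)\in b(S_g)$. By \eqref{eq:A} it follows that $j\in T_g$. The third probe shows that $f(j)=f(i)$ for some $i\in S$ with $\chi(g(i))=\chi(g)$.

Accordingly, form a graph $G$ on $[r]$, with loops allowed. Join $g$ and $g'$ if $f(i)=f(j)$ for some pair $(i,j)\in(S_g\times T_{g'})\cup(S_{g'}\times T_g)$, and call such a pair a \emph{witness} for the edge. Any proper two-coloring of $G$ rejects all of $T$. It remains to bound the probability that $G$ has a cycle of odd length $m$, where a loop is a cycle of length 1.

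Condition on the groups and on the labels $a,b$. This fixes the vectors $s=(|S_g|)_g$ and $t=(|T_g|)_g$. Consider a potential odd cycle, together with one potential witness for each of its $m$ edges. These $m$ pairs form a bipartite graph between $S$ and $T$. A cycle in this bipartite graph would map to a closed walk with distinct edges in the $m$-cycle, and so would have odd length $m$, which is impossible. The pairs therefore form a forest, and their $m$ equations $f(i)=f(j)$ hold with probability $(rw)^{-m}$. By the union bound, the conditional probability of an odd cycle is at most
\[
\sum_{m\text{ odd}}\operatorname{tr}Q^m,\qquad\text{where }Q=\frac{st^{\mathsf T}+ts^{\mathsf T}}{rw}.
\]
The symmetric matrix $Q$ has nuclear norm at most $\lambda=2\|s\|_2\|t\|_2/(rw)$, so $\operatorname{tr}Q^m\le\lambda^m$. The conditional probability is thus at most $2\lambda$: sum the series if $\lambda\le1/2$, and use the trivial bound otherwise.

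By \eqref{eq:mom}, $\EE\|s\|_2^2\le2r$. Given the groups and labels of $S$, the variable $t_g$ is binomial with mean at most $|T|s_g^2/(rw^2)\le ws_g^2/64$. Since $w\ge8$,
\[
\EE t_g^2\le\frac{2w}{64}+\frac{15w^2}{64^2}\le\frac{w^2}{128}.
\]
The Cauchy--Schwarz inequality now gives $\EE\lambda\le\frac2{rw}\sqrt{2r\cdot rw^2/128}=\frac14$, so $G$ has an odd cycle with probability at most $1/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ach}]
Put $w=\lceil8\beta_d\rceil$ and $\alpha=\min\{1,w^d/(128N)\}$. Declare each $j\in[n]$ \emph{active} with probability $\alpha$. To the five tables above add $d-3$ filter tables of $rw$ bits, and give each $j$ a uniform position in each filter table. All these choices are independent. The decoder rejects inactive queries. On an active query it outputs the AND of the $d-3$ filter bits and the answer of the three-probe decoder. It makes at most $d$ probes and has length $(d+2)rw$.

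Fix $S$, and write ones in the filter tables exactly at the positions of the elements of $S$. Let $T$ consist of the active $j\notin S$ whose filter bits are all 1. Then
\[
\EE|T|\le n\alpha w^{-(d-3)}\le rw^3/128,
\]
so $|T|\le rw^3/64$ with probability at least $1/2$. Independently of $T$, all elements of $S$ are active with probability $\alpha^r$. The randomness in Lemma \ref{lem:core} is independent of both. Hence $S$ is represented with probability at least $\theta=\alpha^r/4$.

By \eqref{eq:beta}, $w^{rd+1}\ge8^{rd+1}N^r$, and so $(128N/w^d)^r\le2^{(7-3d)r}w/8$. As $d\ge3$ and $w\ge8$,
\begin{equation}\label{eq:theta}
1/\theta\le\max\{4,\;2^{-2rd/3}w/2\}\le w/2 .
\end{equation}
Lemma \ref{lem:seed} gives $L\le\big((d+2)r+\tfrac12\big)w\le\tfrac53(rd+1)\cdot9\beta_d$, as claimed.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:tight}]
The lower bound is \eqref{eq:lower}. For the upper bound, first let $d\ge3$. If $\beta_d\ge2$, then Theorem \ref{thm:ach} gives $L\le30\Lambda_d$. Otherwise $rd+1>H$, where $H=\log\binom nr$. Since $\Lambda_d\ge(rd+1)\ln\beta_d=H\ln2$, it is enough to show that $L\le30H$.

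If $H\ge3r+1$, take the largest integer $d'$ for which $m=rd'+1\le H$. Then $3\le d'<d$ and $2H/3\le m\le H$. The convex function $m2^{H/m}$ is at most $2H$ at both ends of this interval, so Theorem \ref{thm:ach} with $d'$ probes gives $L\le30H$. If $H<3r+1$, then $r\log N\le H<4r$. Thus $2\le N<16$, and $L\le rN\le4r\log N\le4H$.

Now let $d=1$. Choose a uniform set of $k=\min\{n,\lceil r\beta_1\rceil\}$ coordinates, store them verbatim, and reject all other queries. This represents $S$ with probability $\binom kr/\binom nr\ge1/\beta_1$. Lemma \ref{lem:seed} gives $L\le(r+1)\beta_1$, which is at most $4\Lambda_1$ because $\beta_1\ge\sqrt2$.
\end{IEEEproof}

\subsection{Two probes}

In the first two-probe code, each group chooses its color on its own.

\begin{lemma}\label{lem:groups}
Let $w\ge2$ be an integer, let $\epsilon\ge1/w$, and put $\alpha=\min\{1,\epsilon w^2/N\}$. Then
\[
L(r,2,n)\le3rw+\alpha^{-r}e^{80\epsilon^2r}.
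\]
\end{lemma}
\begin{IEEEproof}
Declare each $j$ active with probability $\alpha$, and give it a group $g(j)\in[r]$ and labels $a(j),b_0(j),b_1(j)\in[w]$, uniformly and independently. The decoder rejects inactive queries. Otherwise it reads $\sigma=A[g(j),a(j)]$ and outputs $B_\sigma[g(j),b_\sigma(j)]$. Encode by \eqref{eq:A} and \eqref{eq:B}, with $b_\sigma$ in place of $b$.

Let $T_g$ now be the set of active $j\notin S$ in group $g$ with $a(j)\in a(S_g)$, and put $s_g=|S_g|$ and $t_g=|T_g|$. Call the color $\sigma$ \emph{safe} for $g$ if $b_\sigma(S_g)\cap b_\sigma(T_g)=\emptyset$. The decoder represents $S$ if every element of $S$ is active and every group has a safe color. These two events are independent.

Condition on everything except $b_0$ and $b_1$. The $2r$ safety events are then independent. By Jensen's inequality, $\sigma$ is safe for $g$ with probability
\[
\EE\big[(1-|b_\sigma(T_g)|/w)^{s_g}\big]\ge(1-1/w)^{s_gt_g}\ge e^{-x_g},\qquad\text{where }x_g=2s_gt_g/w .
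\]
For $x\ge0$, the derivative of $\ln(2-e^{-x})$ is $1/(2e^x-1)\ge e^{-2x}\ge1-2x$. Hence
\[
1-(1-e^{-x})^2=e^{-x}(2-e^{-x})\ge e^{-x^2},
\]
and all groups have a safe color with conditional probability at least $\exp(-\sum_gx_g^2)$.

Given the groups and labels of $S$, the variable $t_g$ is binomial with mean at most $N\alpha s_g/w\le\epsilon ws_g$. By \eqref{eq:mom}, $\EE x_g^2\le20\epsilon/w+60\epsilon^2\le80\epsilon^2$. A second use of Jensen's inequality shows that Lemma \ref{lem:seed} applies with $\theta=\alpha^re^{-80\epsilon^2r}$.
\end{IEEEproof}

The second code uses no groups.

\begin{lemma}\label{lem:forest}
With $k=\lceil12n^{2/3}r^{1/3}\rceil$, we have $L(r,2,n)\le3k+1$.
\end{lemma}
\begin{IEEEproof}
We may assume that $k\le n$. Use three tables $A,B_0,B_1$ of $k$ cells, and let each $j$ address one cell in each table, uniformly and independently. The decoder reads the value $\sigma$ of the cell in $A$ and outputs the value of the cell in $B_\sigma$.

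Fix $S$. Set to 0 the cells of $B_0$ and $B_1$ that no element of $S$ addresses, and call all other cells \emph{free}. Join each $j\in[n]$ to the free cells that it addresses. Whatever value one of these cells holds, the others can be set so that $j$ is answered correctly. Indeed, if its cell in $A$ holds $\sigma$, put the answer in $B_\sigma$. If instead its cell in $B_\sigma$ is prescribed, put $1-\sigma$ in $A$ and the answer in $B_{1-\sigma}$. If the cell meant for the answer is not free, then $j\notin S$ and that cell is already correct. Consequently, if the bipartite graph is a forest, we can represent $S$ by working outward from a root in each component.

A cycle has $m\ge2$ cells and $m$ elements. Specify the table of each cell and whether each element lies in $S$. There are at most $6^m$ such patterns. Suppose that a pattern has $u$ elements in $S$, and $v$ cells of $B_0\cup B_1$ whose two neighbors on the cycle lie outside $S$. The two cells next to an element belong to different tables, so each of the $m-u$ elements outside $S$ is next to a cell of $B_0\cup B_1$. That cell is either one of the $v$ cells, or has its other neighbor in $S$. Hence $m-u\le2v+2u$.

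Each of the $v$ cells is free, so we may also specify an element of $S$ that addresses it. This gives $2m+v$ distinct conditions of the form ``this element addresses this cell.'' They are either contradictory or independent. The expected number of cycles with the given pattern is therefore at most
\[
k^m\,r^{u+v}\,n^{m-u}\,k^{-2m-v}=\Big(\frac rk\Big)^{u+v}\Big(\frac nk\Big)^{m-u}\le\Big(\frac{rn^2}{k^3}\Big)^{u+v}\le12^{-m},
\]
where the last step uses $m\le3(u+v)$. A cycle exists with probability at most $\sum_{m\ge2}2^{-m}=1/2$, and Lemma \ref{lem:seed} applies.
\end{IEEEproof}

The converse rests on the following estimate, proved in the Appendix. Roughly, it says that below the length in Lemma \ref{lem:forest}, no decoder improves on the exponent $\epsilon^2r$ in Lemma \ref{lem:groups}.

\begin{proposition}\label{prop:conv}
Let $S$ contain each $j\in[n]$ independently with probability $p=r/n$. Let $h$ be a positive even integer, put $D=40h$ and $\epsilon=ph^2$, and suppose that
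\begin{equation}\label{eq:hyp}
ph^3\ge2^{28},\qquad pD^2\le1,\qquad2k+2\le n/D .
\end{equation}
Then every two-probe decoder of length $k$ represents $S$ with probability at most $5\exp(-2^{-26}\epsilon^2r)$.
\end{proposition}

\begin{IEEEproof}[Proof of Theorem \ref{thm:two}]
Since $\beta_2\ge2^{1/3}$, we have $\Lambda_2=\Theta(r\beta_2)$.

\emph{Achievability.} In Lemma \ref{lem:groups} take $\epsilon=\frac1{16}\min\{1,\sqrt{(\log n)/r}\}$. Then $e^{80\epsilon^2r}\le\min\{2^r,\sqrt n\}$.

Suppose that $r\le\log n$, and take $w=\lceil16\beta_2\rceil$. If $\alpha=1$, then $w^2\ge N$, and the second term in the lemma is at most $\sqrt n\le rw$. If $\alpha<1$, that term is at most $(32N/w^2)^r\le w$, by \eqref{eq:beta}. In both cases $L\le4rw=O(\Lambda_2)$, which matches \eqref{eq:lower}.

Suppose that $r>\log n$, and take $w=\lceil\sqrt{N/\epsilon}\rceil$, so that $\alpha=1$. If $\epsilon w\ge1$, the lemma again gives $L\le4rw$. If $\epsilon w<1$, then $w\ge N/(\epsilon w)>N$, and $L\le n<rw$. Since $rw=O(n^{1/2}r^{3/4}(\log n)^{-1/4})$, this and Lemma \ref{lem:forest} give $L=O(\Phi)$.

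\emph{Converse for $r>\log n$.} Put
\[
\Delta=\frac n\Phi=\max\Big\{N^{1/2}\Big(\frac{\log n}r\Big)^{1/4},\;N^{1/3}\Big\},\qquad h=2\lceil2^9\Delta\rceil .
\]
Then $2^{10}\Delta\le h\le2^{11}\Delta$. With $p=1/N$, it follows that $ph^3\ge2^{30}$ and $(ph^2)^2r\ge2^{40}\log n$.

If $p(40h)^2>1$, then $\Delta=\Omega(\sqrt N)$, so $\Phi=O(\sqrt{nr})$. Since $r>\log n$, we have $\Lambda_2=\Theta(\sqrt{nr})$, and \eqref{eq:lower} gives $L=\Omega(\Phi)$.

Otherwise Proposition \ref{prop:conv} applies to every length $1\le k\le K$, where $K=n/(160h)$. The event $|S|=r$ has probability at least $1/(n+1)$, because $r$ is a mode of $|S|$. Conditioned on this event, $S$ is uniform. In any code, the fraction of $r$-sets whose codewords have length at most $K$ is therefore at most $5n(n+1)\exp(-2^{14}\log n)\le1/2$. Hence $L\ge K/2=\Omega(\Phi)$.
\end{IEEEproof}

\section{Concluding Remarks}

Theorems \ref{thm:tight} and \ref{thm:two} give the order of the optimal expected blocklength under adaptive decoding. They do not identify the leading constant, the codes are not explicit, and the new upper bounds make no claim about non-adaptive decoding. We close with two consequences of the construction for $d\ge3$.

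\subsection{Maximum blocklength}

In Lemma \ref{lem:seed}, a union bound shows that, with positive probability, the first $\lceil\theta^{-1}\ln\binom nr\rceil$ decoders together represent every $r$-set. All codewords then have length at most $k+\theta^{-1}\ln\binom nr$. Suppose that $d\ge3$ and $rd\ge\frac32\log\log n$. Since $\ln\binom nr\le\min\{(rd+1)\beta_d,\;r\log n\}$, the first bound in \eqref{eq:theta} gives $\theta^{-1}\ln\binom nr\le4(rd+1)\beta_d$. In this range, therefore, there is a code in which \emph{every} codeword has length at most $19(rd+1)\beta_d$.

For $d=3$ and $r=\lceil\log n\rceil$ this is $O(n^{1/3}\log^{2/3}n)$. By contrast, fixed-length three-probe schemes for sets of size at most $r$ need $\Omega(\sqrt n)$ bits \cite[Theorem 1.8]{GR}.

\subsection{Connection to communication complexity}

In the \textsc{SpeedLimit} model of \cite{PC}, a server holding $S$ first sends a message of some length $z$. A user holding $j$ then sends $d$ messages of at most $z$ bits, receives one bit after each, and must decide whether $j\in S$. The user's messages may depend on earlier replies, so the simulation in \cite{PC} applies to adaptive codes. The server announces the codeword length $\ell$ using $z=\lceil\log\ell\rceil$ bits, and the user sends the addresses of the probes. For $d\ge3$, Theorem \ref{thm:ach} thus gives a deterministic protocol with $\EE[2^z]\le30(rd+1)\beta_d$ when $S$ is a uniform $r$-set.

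\appendices
\section{Proof of Proposition \ref{prop:conv}}

We first turn a word representing $S$ into a coloring with a simple local property. We then expose $S$ gradually and show that, with high probability, no such coloring exists. Note that \eqref{eq:hyp} implies $\epsilon\le1$, $h\ge2^{28}$ and $D^2\le n$.

\subsection{Reduction to a coloring problem}

After adding a dummy probe if necessary, the tree of $j$ reads a bit $y_{a(j)}$. On seeing the value $\sigma$ it outputs an expression $e_\sigma(j)$, which is one of the $2k+2$ expressions $0$, $1$, $y_z$, $1-y_z$ with $z\in[k]$.

Partition $[n]$ according to $a(j)$, and cut each part into as few sets of size at most $D$ as possible. Call the resulting sets \emph{blocks}. Do the same with $e_\sigma(j)$ to obtain \emph{$\sigma$-pieces}, for $\sigma=0,1$. Each of these three partitions has at most $2k+2+n/D\le2n/D$ parts. Two distinct elements are \emph{neighbors} if they share a 0-piece or a 1-piece, so each element has fewer than $2D$ neighbors. An element is \emph{isolated} if it lies in $S$ and none of its neighbors does.

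We next arrange that the sets we work with meet each block at most once. Call $j$ \emph{$\sigma$-degenerate} if another element shares both its block and its $\sigma$-piece. Remove all such elements from their $\sigma$-pieces, list them block by block, and deal them cyclically into $\lceil n/D\rceil$ piles. Each pile has size at most $D$. Since $\lceil n/D\rceil\ge D$, no pile receives two elements of one block. The nonempty piles and the nonempty remainders of the $\sigma$-pieces are the \emph{$\sigma$-classes}. Thus:
\begin{itemize}
\item every block and every class has size at most $D$;
\item a class and a block share at most one element;
\item there are at most $10n/D=n/(4h)$ blocks and classes in all.
\end{itemize}
None of these sets depends on $S$.

Call a coloring $\chi:[n]\to\{0,1\}$ \emph{valid} if it is constant on blocks and has the following property.
\begin{quote}
(P) An isolated element of color $\sigma$ is the only element of color $\sigma$ in its $\sigma$-class.
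\end{quote}
If $y$ represents $S$, then $\chi(j)=y_{a(j)}$ is valid. To see this, let $i$ be isolated and have color $\sigma$. Then $e_\sigma(i)$ evaluates to 1. The other elements of its $\sigma$-piece lie outside $S$, so they must have color $1-\sigma$. In particular $i$ is not $\sigma$-degenerate, and its $\sigma$-class is contained in its $\sigma$-piece. This proves (P). It therefore suffices to bound the probability that a valid coloring exists.

\subsection{Traps and extenders}

A set $W\subseteq[n]$ is \emph{thick} if every block or class that meets $W$ contains at least $h$ elements of $W$. A union of thick sets is thick. Any set can be made thick by deleting at most $n/4$ elements: repeatedly delete its intersection with an offending block or class. Each step loses fewer than $h$ elements, and no block or class offends twice.

Let $W$ be thick, let $R$ be a set of blocks that all meet $W$, and let $\sigma$ be a color. Write $W_R$ for the part of $W$ that lies in the blocks of $R$. With respect to $(W,R,\sigma)$:
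\begin{itemize}
\item a \emph{trap} is an element of $W_R$ whose $\sigma$-class contains another element of $W_R$;
\item an \emph{extender} is an element of $W\setminus W_R$ whose $\sigma$-class meets $W_R$, and whose $(1-\sigma)$-class contains at least $h/2$ other elements of $W\setminus W_R$.
\end{itemize}
To \emph{extend} $R$ by an extender is to add to $R$ the blocks of exactly $h/2$ of those other elements. These blocks are distinct, are new to $R$, and meet $W$.

Suppose that a valid coloring gives color $\sigma$ to all of $R$. By (P), an isolated element that shares its $\sigma$-class with another element lying in $W_R$ has color $1-\sigma$. This has two consequences, the second by a further use of (P).
\begin{enumerate}
\item[(F1)] No trap is isolated.
\item[(F2)] If $R$ is extended by an isolated extender, then all of the extended set has color $\sigma$.
\end{enumerate}

\begin{lemma}\label{lem:dich}
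There are at least $h|R|/2$ traps or at least $h^2|R|/4$ extenders.
\end{lemma}
\begin{IEEEproof}
Let $m=|W_R|\ge h|R|$, and suppose that there are fewer than $m/2$ traps. Then at least $m/2$ of the $\sigma$-classes meet $W_R$ in exactly one element. Together they contain at least $(h-1)m/2$ elements of $W\setminus W_R$. If one of these elements is not an extender, its $(1-\sigma)$-class has at most $h/2$ elements in $W\setminus W_R$, and hence at least $h/2$ in $W_R$. There are at most $2m/h$ such classes, and they contain at most $2mD/h=80m$ elements. The number of extenders is therefore at least $((h-1)/2-80)m\ge hm/4$.
\end{IEEEproof}

\subsection{Exposing the source}

Give each element of $S$ an independent uniform \emph{mark} in $\{1,2,3,4\}$, and give all other elements the mark 0. The $n$ marks are independent. We examine them in four phases.

To \emph{test} $i$ in phase $\phi$ is to ask whether its mark is $\phi$ and, if so, to reveal the marks of all its neighbors. The test \emph{succeeds} if $i$ has mark $\phi$ and all its neighbors have mark 0. In that case $i$ is isolated. An element is \emph{spoiled} once it, or one of its neighbors, has been found to have a nonzero mark. It is \emph{available} if it is not spoiled and has not been tested in the current phase. Only available elements will be tested, and all arbitrary choices below are made by fixed rules.

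Given the history, the marks are still independent. If $i$ is available in phase $\phi$, then the value $\phi$ has not been excluded for $i$, and the value 0 has not been excluded for any neighbor of $i$. Each test therefore succeeds with conditional probability at least $(p/4)(1-2Dp)\ge p/8$.

Let $s_t$ count the successes among the first $t$ tests of a phase. Then $2^{-s_t}e^{pt/16}$, stopped when the phase ends, is a nonnegative supermartingale starting at 1. It is at least $e^{pt/64}$ whenever $s_t\le pt/16$. Put
\[
\tau=2^{-20}\epsilon rh^2=2^{-20}\epsilon^2n .
\]
By the maximal inequality, the probability that $s_t\le pt/16$ for some $t\ge\tau$ reached in that phase is at most $e^{-p\tau/64}=\exp(-2^{-26}\epsilon^2r)$. The Chernoff bound gives $\Pr\{|S|>2r\}\le e^{-r/3}$. If $|S|\le2r$, then at most $4Dr=160hr$ elements are ever spoiled, and this is at most $\tau$ because $\epsilon h\ge2^{28}$.

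Hence, except with probability $5\exp(-2^{-26}\epsilon^2r)$, both of the following hold.
\begin{enumerate}
\item[(G1)] $|S|\le2r$, and at most $\tau$ elements are ever spoiled.
\item[(G2)] Every phase that makes $t\ge\tau$ tests has more than $pt/16$ successes.
\end{enumerate}
We now describe the phases and show that (G1) and (G2) exclude every valid coloring. If a step cannot be carried out, the procedure halts.

\subsection{The four phases}

\textbf{Phase 1: building alternatives.} This phase runs in rounds, and a round may produce two sets of blocks $R_0,R_1$. An element is \emph{used} if it is spoiled, has been tested, or lies in a block produced by a completed round. As long as at most $n/2$ elements are used, start a new round as follows.

Choose a nonempty thick set $W$ of unused elements, which stays fixed during the round, and test one element $i\in W$. If the test fails, the round ends. If it succeeds, then for $\sigma=0,1$ let $R_\sigma$ consist of the blocks of $h/2$ elements of $W\setminus\{i\}$ in the $(1-\sigma)$-class of $i$. By (P),
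\begin{equation}\label{eq:alt}
\text{every valid coloring gives color 0 to all of $R_0$, or color 1 to all of $R_1$.}
\end{equation}
Now repeat the following step, each time choosing $\sigma$ so that $|R_\sigma|\le|R_{1-\sigma}|$.
\begin{itemize}
\item If $(W,R_\sigma,\sigma)$ has at least $h|R_\sigma|/2$ traps, the round ends and is \emph{good}.
\item Otherwise, if it has no available extender, the round ends and is \emph{bad}.
\item Otherwise, test an available extender, and extend $R_\sigma$ by it if the test succeeds.
\end{itemize}
By (F2), statement \eqref{eq:alt} remains true. The \emph{size} of a good or bad round is the positive integer $u=2|R_\sigma|/h$, where $\sigma$ is the color chosen last. Since $|R_0|$ and $|R_1|$ differ by at most $h/2$, the round has at most $2u$ successes. Different rounds produce disjoint sets of blocks, because each block produced meets the set $W$ of its round.

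When the phase ends, more than $n/2$ elements are used. There are at most $2r$ successes, and each produces at most $h$ blocks, so the blocks account for at most $2rhD\le n/20$ elements. At most $\tau\le n/20$ elements are spoiled. Thus at least $n/4$ tests were made. By (G2) there were at least $r/64$ successes, so the sizes sum to at least $r/128$.

By Lemma \ref{lem:dich}, a bad round of size $u$ ends with at least $uh^3/8$ extenders. They were unused when the round began and are used when it ends. The sizes of the bad rounds therefore sum to at most $8n/h^3=8r/(ph^3)\le r/256$. It follows that the sizes of the good rounds sum to at least $r/256$.

\textbf{Phase 2: deciding some alternatives.} A good round of size $u$ ends with at least $uh^2/4$ traps. Form $u$ disjoint batches of $h^2/4$ of them. Batches from different rounds are also disjoint, and there are at least $r/256$ batches in all. In each batch, test available elements until one succeeds or none is left.

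The number $s$ of successes is at least $2^{-16}\epsilon r$. This is clear if $s\ge r/512$. Otherwise at least $r/512$ batches were exhausted, so the number of tests was at least
\[
2^{-11}rh^2-\tau\ge2^{-12}rh^2\ge\tau,
\]
and the claim follows from (G2).

Consider a good round of size $u$, with last color $\sigma$, in which some batch has a success. By (F1) and \eqref{eq:alt}, every valid coloring gives color $1-\sigma$ to all of $R_{1-\sigma}$. This set has at least $uh/2$ blocks, and the round accounts for at most $u$ of the $s$ successes. So the colors of at least $sh/2$ blocks are forced. From now on let $\sigma$ be the more frequent forced color, and let $R$ be the set of blocks forced in this way to have color $\sigma$. Then
\begin{equation}\label{eq:R}
h|R|\ge sh^2/4\ge4\tau .
\end{equation}

\textbf{Phase 3: growing the forced set.} Let $W$ be the union of the thick sets chosen in Phase 1. While $(W,R,\sigma)$ has fewer than $h|R|/2$ traps, test an available extender, and extend $R$ by it if the test succeeds. Inequality \eqref{eq:R} is preserved. By (F2), every valid coloring still gives color $\sigma$ to all of $R$.

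Suppose that this process runs out of available extenders. By Lemma \ref{lem:dich}, (G1) and \eqref{eq:R}, the number of tests made in this phase is then at least
\[
h^2|R|/4-\tau\ge h^2|R|/8\ge\tau .
\]
By (G2), more than $ph^2|R|/128$ of them succeeded. But each success added $h/2$ blocks to $R$, so at most $2|R|/h$ succeeded. This gives $ph^3<256$, contrary to \eqref{eq:hyp}. The phase therefore ends with at least $h|R|/2\ge2\tau$ traps.

\textbf{Phase 4: the contradiction.} Test available traps of $(W,R,\sigma)$ until none is left. By (G1) at least $\tau$ tests are made, and by (G2) one of them succeeds. So some trap is isolated. Every valid coloring gives color $\sigma$ to all of $R$, and so would violate (F1). Hence no valid coloring exists, and the decoder does not represent $S$. This proves Proposition \ref{prop:conv}. \hfill$\blacksquare$

\end{document}
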